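# On the Optimal Transfer Risk of Gradient-Based Convex Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a meta-learner can adapt to a new task when both data and computation are limited. Losses are convex, $G$-Lipschitz and possibly non-smooth on a Euclidean ball of radius $D$. There are $m$ training tasks, every task has $n$ examples, and the spread of the task minimizers is at most a known $\sigma\le D$. The learner sees only values and subgradients of empirical losses. It makes $K$ queries per task in each of $T$ rounds, and $K$ more at test time. In the worst case over the dimension, the minimax expected excess transfer risk is, up to universal constants,

$$
G\Big(\sigma+\frac{D}{\sqrt m}+\frac DT\Big)\Big(\frac1{\sqrt n}+\frac1{K^{1/4}}\Big)+\frac{GD}{\sqrt{KT}} .
$$

The lower bound covers all randomized learners in this model and uses instances of very high dimension. An accelerated proximal method attains it. If queries reveal per-example gradients, the same formula holds with $K^{1/2}$ in place of $K^{1/4}$.

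## 1 Introduction

Gradient-based meta-learning has two loops. The inner loop adapts a shared model to one task in $K$ gradient steps. The outer loop combines the adapted models, and is repeated $T$ times. The error on a new task depends on these two budgets, on the number of tasks $m$, on the sample size $n$, and on the spread $\sigma$ of the tasks.

Wang and Arora [2024] analyze such a method, Prox Meta-Learning, through algorithmic stability. For convex non-smooth losses, their Section 4.3 states an excess transfer risk of order

$$
\frac1{\lambda K^{1/3}}+\frac1{\lambda m}+\frac1{\lambda n}+\frac\lambda T+\lambda\sigma^2,
$$

where $\lambda$ is a regularization parameter and $\sigma$ is measured between empirical minimizers. They leave the tightness of their bounds open. We find the best dimension-free excess risk that any method with the same two-loop structure can guarantee, jointly in all five parameters.

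The main difficulty is the dependence on $T$. Communication lower bounds usually split one hard function between two machines. This does not work in meta-learning, because a test task only has to solve its own part, which is easy. We need a problem in which every task benefits from every further round, however many tasks and local steps are available.

Our contributions are as follows. All concern convex Lipschitz losses accessed through first-order queries, with no restriction on the dimension.

1. We prove a lower bound of order $\frac{GD}{T}(n^{-1/2}+K^{-1/4})$ for full-batch learners. It holds for every $m$, allows messages of any size, and applies even when all tasks share a model of zero loss. The construction is a chain whose links are orthogonal within each task but correlated across tasks.

2. We prove lower bounds in the other parameters and match all of them with one algorithm. This gives the minimax rate for all $m,n,K,T\ge1$ and known $\sigma\in[0,D]$, without logarithmic gaps (Table 1).

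3. We show that Prox Meta-Learning, with step sizes at most $1/\lambda$, can miss this rate by a factor of order $\sqrt T$. With outer step size at most $1/(\lambda T)$, the factor is of order $T$.

| Source | Gradients | Setting | Excess risk |
|---|---|---|---|
| Denevi et al. [2019] | per-example | linear models, $K=n$, $T=m$ | $\tilde{\mathcal O}\big(\frac\sigma{\sqrt n}+\frac1{\sqrt m}\big)$ |
| Amir et al. [2021] | full-batch | one task | $\Omega(K^{-1/4})$ |
| Theorem 3.1 | full-batch | all $m,n,K,T$ | $\Theta\big((\sigma+\frac1{\sqrt m}+\frac1T)(\frac1{\sqrt n}+\frac1{K^{1/4}})+\frac1{\sqrt{KT}}\big)$ |
| Theorem 3.1 | per-example | all $m,n,K,T$ | $\Theta\big((\sigma+\frac1{\sqrt m}+\frac1T)(\frac1{\sqrt n}+\frac1{K^{1/2}})+\frac1{\sqrt{KT}}\big)$ |

Table 1: Dimension-free rates for convex Lipschitz losses, with $G=D=1$ and $\sigma\le1$.

### 1.1 Related Work

**Stability and Full-Batch Methods.** Regularized empirical risk minimization generalizes because it is stable [Bousquet and Elisseeff, 2002]. On non-smooth losses, gradient descent has an additional source of instability [Bassily et al., 2020]. Amir et al. [2021] show that every full-batch method has worst-case excess risk $\Omega(K^{-1/4})$ on a single task. We borrow their idea of hiding a useful direction behind directions that the sample does not penalize. Their useful direction appears in the first gradient. Ours must stay hidden for many rounds, which requires a different construction.

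**Rates for Meta-Learning.** The proximal formulation is studied by Denevi et al. [2019] and Zhou et al. [2019], and is related to minibatch-prox [Wang et al., 2017]. Denevi et al. [2020] improve the $1/\sqrt m$ term on the training tasks, but retain the standard rate on new tasks. Lower bounds are known for task-averaged regret [Khodak et al., 2019], linear regression [Konobeev et al., 2021] and strongly convex personalized learning [Chen et al., 2023]. They do not account for the number of rounds or inner steps.

**Distributed Optimization.** Our protocol is a multi-task version of the intermittent communication model of Woodworth et al. [2018]. The term $1/\sqrt{KT}$ is known from that work and from Nemirovski [1994]. Arjevani and Shamir [2015] and Scaman et al. [2018] bound the communication needed to fit one shared model. Hanzely et al. [2020] do so for a quadratically coupled personalized objective. These are bounds for optimizing a prescribed objective, whereas our learner may use any objective and any adaptation rule.

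Our algorithm combines three known ideas: accelerated stochastic approximation [Lan, 2012], self-bounding gradient noise [Woodworth and Srebro, 2021], and limited momentum for inexact oracles [Devolder et al., 2013].

## 2 Problem Setup and Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. Let $\mathcal W\subset\mathbb R^d$ be the Euclidean ball of radius $D$ about the origin, with projection $\Pi_{\mathcal W}$. The loss $\ell(\cdot,z)$ is convex and $G$-Lipschitz. It comes with a subgradient $\nabla\ell(w,z)$ of norm at most $G$ that depends only on $(w,z)$. We write $L(w,\mathcal D)$ and $L(w,\mathcal S)$ for the expected and empirical losses. All maps are assumed measurable and all losses integrable.

Training tasks $\mathcal D_1,\dots,\mathcal D_m$ and a test task $\mathcal D$ are drawn independently from a distribution $\mu$. Their samples $\mathbf S=(\mathcal S_1,\dots,\mathcal S_m)$ and $\mathcal S$ each contain $n$ i.i.d. examples. The problem has *spread at most $\sigma$* if there are minimizers $u_{\mathcal D}\in\arg\min_{\mathcal W}L(\cdot,\mathcal D)$ and a point $w^\circ\in\mathcal W$ such that

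$$
\mathbb E_{\mathcal D\sim\mu}\|u_{\mathcal D}-w^\circ\|^2\le\sigma^2 .
$$

**Oracles.** Given $w\in\mathcal W$, the *batch oracle* of a sample returns the averages of $\ell(w,z)$ and $\nabla\ell(w,z)$ over that sample. The *per-example oracle* returns all $n$ pairs. The learner knows $G,D,\sigma,m,n,K,T$, but has no other access to the loss or the data.

**Definition** ($(T,K)$-Learner). A $(T,K)$-learner runs for $T$ rounds. In each round, every training task makes $K$ queries to its own oracle. A query may depend on a shared random seed, on all answers from earlier rounds, and on that task's earlier answers in the current round. The learner then makes $K$ adaptive queries to the test oracle and returns $\mathcal A(\mathbf S)(\mathcal S)\in\mathcal W$. The test queries and the output may depend on all earlier answers.

Algorithms 1 and 3 of Wang and Arora [2024], with gradient descent as the inner solver, are $(T,K)$-learners with the batch oracle. A general learner need not summarize its training by one meta-parameter.

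The *minimax excess transfer risk* is

$$
\mathcal E^*=\sup_{d}\ \inf_{\mathcal A}\ \sup_{(\ell,\mu)}\ \mathbb E\big[L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)-L(u_{\mathcal D},\mathcal D)\big].
$$

Here $\mathcal A$ ranges over $(T,K)$-learners and $(\ell,\mu)$ over problems in $\mathbb R^d$ of spread at most $\sigma$.

## 3 Minimax Excess Transfer Risk

Define the single-task error $\varepsilon$ by

$$
\varepsilon^2=\begin{cases}1/n+1/\sqrt K&\text{for the batch oracle},\\ 1/n+1/K&\text{for the per-example oracle}.\end{cases}
$$

**Theorem 3.1.** For either oracle, all integers $m,n,K,T\ge1$ and all $\sigma\in[0,D]$,

$$
\frac{\Psi}{200}\le\mathcal E^*\le36\,\Psi,\qquad\text{where}\qquad
\Psi=G\varepsilon\Big(\sigma+\frac D{\sqrt m}+\frac DT\Big)+\frac{GD}{\sqrt{KT}} .
$$

A task learned in isolation has error of order $GD\varepsilon$. Meta-training replaces the radius $D$ by $\sigma+D/\sqrt m+D/T$, subject to the limit set by $KT$ sequential queries. The terms involving $T$ decay as $1/T$ until $T\approx K\varepsilon^2$, and as $1/\sqrt T$ afterwards.

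## 4 Bounding Transfer Risk from Both Sides

### 4.1 Lower Bounds

By rescaling, we take $G=D=1$ in this subsection. Each task will have one of $2m$ equally likely *types*. With probability at least $1/2$, the test type does not occur in training; we then call it *new*. We first describe the geometry of the types.

**Definition** (Link System). A link system consists of affine functions on a Euclidean space,

$$
\rho_{\tau,i}(y)=\langle r_{\tau,i},y\rangle+\kappa\,\mathbb 1[i=1],\qquad \tau\in[2m],\ i\in[J],
$$

with the following properties.

- **(L1)** For each $\tau$, the vectors $r_{\tau,1},\dots,r_{\tau,J}$ are orthonormal.
- **(L2)** $r_{\tau,i}\perp r_{\tau',i'}$ whenever $|i-i'|\ge2$.
- **(L3)** $\sum_i r_{\tau,i}\perp r_{\tau',i'}$ whenever $\tau'\ne\tau$ and $i'\le T$.
- **(L4)** For each $\tau$, the functions $\rho_{\tau,1},\dots,\rho_{\tau,J}$ have a common root $y_\tau$ in the unit ball. These roots lie within distance $\sigma$ of one point of the ball.

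Its *width* is $\omega=\kappa/\sqrt J$.

**Lemma 4.1.** There are link systems of widths $\omega_1=\max\{\sigma,1/\sqrt{2m}\}$ and $\omega_2=1/(2T+2)$. In the second, all types have the same root.

The second system is the central construction. Let $J=T+1$. Take orthonormal vectors $e_i$, which are shared, and $e_{\tau,i}$, which are private to type $\tau$. Set

$$
r_{\tau,1}=\frac{\sqrt2\,e_{\tau,0}-(e_1+e_{\tau,1})}2,\qquad
r_{\tau,i}=\frac{(e_{i-1}-e_{\tau,i-1})-(e_i+e_{\tau,i})}2\quad(2\le i\le J).\tag{1}
$$

Link $i$ involves $e_i+e_{\tau,i}$, while link $i+1$ responds to the orthogonal direction $e_i-e_{\tau,i}$. A task therefore cannot use its own gradients to reach the next link. A gradient from another type does reach it, so the learner advances by one link per round. Until it reaches the end of the chain, a new task must rely on private directions, which it can learn only from its own sample.

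**Theorem 4.2.** Suppose a link system of width $\omega$ exists. Then:

1. for either oracle, $\mathcal E^*\ge\omega/(6\sqrt n)$;
2. for the batch oracle, $\mathcal E^*\ge\omega/(20K^{1/4})$.

In both constructions the losses are nonnegative, and each task has zero loss at its root.

Part 2 faces an extra obstacle. To keep a link hidden, the loss must be flat near the origin. To obstruct full-batch learning, its non-flat part must depend on the example. A query on the boundary of the flat region could then activate only some examples and so split the batch. We prevent this by replacing the boundary with a nested family of kinks that $K$ queries cannot locate.

The remaining terms come from the classical construction of Nemirovski.

**Lemma 4.3.** For either oracle, $\mathcal E^*\ge1/(2\sqrt{KT})$ and $\mathcal E^*\ge\omega_1/(3\sqrt K)$.

### 4.2 A Matching Algorithm

For $\lambda>0$, define the convex functions

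$$
F_{\mathcal S}(w)=\min_{u\in\mathcal W}\Big\{L(u,\mathcal S)+\frac\lambda2\|u-w\|^2\Big\},\qquad F(w)=\mathbb E_{\mathcal D,\mathcal S}F_{\mathcal S}(w).
$$

Algorithm 1 minimizes $F$ using $b$ fresh tasks per round. The same number $b$ caps its momentum.

> **Algorithm 1** Accelerated Prox Meta-Learning
>
> **Input:** $\lambda>0$ and integers $1\le b\le R\le T$ with $bR\le m$.
>
> 1. Set $x_0=v_0=0$ and $\alpha_t=\min\{b,(t+1)/2\}$.
> 2. For $t=1,\dots,R$:
>    - $w_t=(1-1/\alpha_t)x_{t-1}+v_{t-1}/\alpha_t$.
>    - Let $\hat g_t$ be the average of $\lambda(w_t-\mathcal A_{\rm task}(w_t,\mathcal S_j))$ over the next $b$ tasks.
>    - $v_t=\Pi_{\mathcal W}\big(v_{t-1}-\frac{\alpha_t}{4\lambda}\hat g_t\big)$.
>    - $x_t=(1-1/\alpha_t)x_{t-1}+v_t/\alpha_t$.
> 3. Return $\bar w=\sum_tq_tx_t/\sum_tq_t$, where $q_t=\alpha_t^2-\alpha_{t+1}^2+\alpha_{t+1}$ for $t<R$ and $q_R=\alpha_R^2$.

> **Algorithm 2** Task-specific Algorithm $\mathcal A_{\rm task}(w,\mathcal S)$
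>
> 1. Set $u_1=w$.
> 2. For $k=1,\dots,K$, set $u_{k+1}=\Pi_{\mathcal W}\big(u_k-\frac2{\lambda(k+1)}[\nabla L(u_k,\mathcal S)+\lambda(u_k-w)]\big)$.
> 3. Return $u_{K+1}$.

With the batch oracle, the test-time output is $\mathcal A_{\rm task}(\bar w,\mathcal S)$. With the per-example oracle, let $K'=\min\{K,n\}$. We then run projected stochastic gradient descent from $\bar w$ on the first $K'$ test examples, with step size $1/(\lambda K')$, and average the $K'$ query points. In both cases, meta-training uses only batch gradients.

Write $\Delta=8G^2/(\lambda K)$.

**Lemma 4.4.** Let $w\in\mathcal W$ and $w^+=\mathcal A_{\rm task}(w,\mathcal S)$. For every $u\in\mathcal W$,

$$
F_{\mathcal S}(w)+\frac\lambda2\|w^+-u\|^2\le L(u,\mathcal S)+\frac\lambda2\|u-w\|^2+\Delta .
$$

**Lemma 4.5.** On a problem of spread at most $\sigma$, Algorithm 1 satisfies

$$
\mathbb E F(\bar w)-\mathbb E L(u_{\mathcal D},\mathcal D)\le\lambda\sigma^2+\frac{8\lambda D^2}{bR}+2b\Delta .
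$$

**Theorem 4.6.** Set

$$
b=\lfloor\min\{T,\sqrt m,K\varepsilon^2\}\rfloor,\qquad R=\min\{T,\lfloor m/b\rfloor\},\qquad
\lambda=\frac{\sqrt{20}\,G\varepsilon}{\sqrt{\sigma^2+8D^2/(bR)}} .
$$

For either oracle, the resulting $(T,K)$-learner has expected excess transfer risk at most $36\Psi$ on every problem of spread at most $\sigma$.

## 5 Implications of the Minimax Rate

### 5.1 Necessary and Sufficient Budgets

Let $s=\sigma+D/\sqrt m$. As $K$ and $T$ grow, $\Psi$ tends to $Gs/\sqrt n$. Comparing each term of $\Psi$ with this limit gives the following.

**Corollary 5.1.** With the batch oracle, $\mathcal E^*=\mathcal O(Gs/\sqrt n)$ if and only if

$$
T=\Omega(D/s),\qquad K=\Omega(n^2),\qquad KT=\Omega(nD^2/s^2).
$$

With the per-example oracle, the middle condition becomes $K=\Omega(n)$.

For example, when tasks share a minimizer, the rate $GD/\sqrt{mn}$ requires order $\sqrt m$ rounds, whatever the value of $K$.

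### 5.2 Proximal Meta-Learning without Momentum

Prox Meta-Learning [Wang and Arora, 2024, Algorithm 1] starts at $w_1=0$ and iterates

$$
w_{t+1}=\Pi_{\mathcal W}\Big(w_t+\frac{\gamma\lambda}m\sum_{j=1}^m\big(u(w_t,\mathcal S_j)-w_t\big)\Big).
$$

It returns $u(w_{T+1},\mathcal S)$. Here $u(w,\mathcal S)$ is either the minimizer defining $F_{\mathcal S}(w)$, or the average of the first $K$ projected gradient iterates for that problem, started at $w$ with step size $\eta$.

**Proposition 5.2.** Fix $m,n,K,T\ge1$, $\lambda,\gamma>0$ and $0<\eta\le1/\lambda$. For either inner solver, there is a one-dimensional problem with identical tasks on which Prox Meta-Learning has expected excess transfer risk at least

$$
\frac{GD}{200\sqrt{n(1+\gamma\lambda T)}} .
$$

If $\sigma=0$, $m\ge T^2$ and $K\ge n^2+nT$, the optimal rate is $GD/(T\sqrt n)$. The method then loses a factor of order $\sqrt T$ when $\gamma\le1/\lambda$, and of order $T$ when $\gamma\le1/(\lambda T)$.

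The proof also affects the bound quoted in Section 1. Theorem 4.7 of Wang and Arora [2024] states that, with $\gamma=1/(\lambda T)$, the squared distance from $w_{T+1}$ to the empirical meta-minimizer is $\mathcal O(1/T)$. Appendix C gives an instance where it stays constant. Our proofs do not use their results.

## 6 Conclusion

We have characterized the dimension-free excess transfer risk of first-order meta-learning with convex Lipschitz losses and known spread. Our hard instances have a very large dimension, which we have not tried to reduce, and the rate in moderate dimension remains open. It would also be useful to find the corresponding rate for smooth losses, and to attain the present one without knowing $\sigma$.

# Supplementary Material

## A Missing Proofs of Section 4.1

Throughout this section, $G=D=1$.

*Proof of Lemma 4.1.* For the first system, take $J=1$, orthonormal vectors $r_{\tau,1}=-e_\tau$, and $\kappa=\omega_1$. Properties (L1)–(L3) are immediate. If $\kappa=\sigma$, use the roots $y_\tau=\sigma e_\tau$, which are within $\sigma$ of the origin. Otherwise use the common root $\kappa\sum_\tau e_\tau$, which has norm one.

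For the second system, use (1) with $\kappa=1/(2\sqrt J)$. For fixed $\tau$, the vectors $\sqrt2e_{\tau,0}$ and $e_i\pm e_{\tau,i}$ are orthogonal and have norm $\sqrt2$. This gives (L1). Link $i$ uses only basis vectors with index $i-1$ or $i$, which gives (L2). The shared part of $\sum_ir_{\tau,i}$ telescopes to $-e_J/2$, and no link with $i'\le T$ contains $e_J$. This gives (L3). Finally, $2\kappa\sum_{i=1}^Je_i$ is a common root of norm one. The width is $1/(2J)$. ∎

### A.1 What a Learner Can Reach

We construct losses $f(\cdot,z)$ on a space $\mathbb R^p$ and set $\ell(w,z)=f(U^\top w,z)$. Here $U\in\mathbb R^{d\times p}$ is uniformly random with orthonormal columns, as in Woodworth and Srebro [2016]. A lower bound on the risk averaged over a random instance implies the same bound for some fixed instance.

In each construction, $(f(y,z),\nabla f(y,z))$ is the value and gradient at $y$ of one of finitely many affine functions. An oracle answer is therefore described by one affine function $y\mapsto\langle g,y\rangle+c$ from a finite list, or by $n$ of them for the per-example oracle. We call these vectors $g$ the *slopes* of the answer. For a query or the output, let $V$ be the span of the slopes of all answers on which it may depend.

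**Lemma A.1.** Fix $\xi>0$. For all sufficiently large $d$ and every learner, with probability at least $0.99$, every query and the output satisfy $\operatorname{dist}(U^\top w,V)\le\xi$. The required $d$ depends only on $\xi,p,m,n,K,T$ and the length of the list.

*Proof.* Fix the seed and a position in the protocol. Fix also a possible description of each answer on which that position may depend. This determines $V$. If we feed the learner the described answers, the point $w$ it produces depends on $U$ only through $U|_V$.

Conditionally on $U|_V$, for each unit vector $v\perp V$, the vector $Uv$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Since $\|w\|\le1$,

$$
\mathbb E\operatorname{dist}(U^\top w,V)^2\le p/(d-p).
$$

Apply Markov's inequality and a union bound over the finitely many positions and descriptions. ∎

**Lemma A.2.** Let $E_{\tau,i}$ be subspaces such that $E_{\tau,i}\perp E_{\tau',i'}$ when $|i-i'|\ge2$, and also when $\tau=\tau'$ and $i\ne i'$. Suppose the loss of each example of type $\tau$ is a sum of $J$ terms. Suppose the subgradient of term $i$ lies in $E_{\tau,i}$, and vanishes at $y$ if $i\ge2$ and $\|\Pi_{E_{\tau,i}}y\|\le\xi$.

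Then, on the event of Lemma A.1, all slopes obtained from a task of type $\tau$ in round $t$ lie in $\sum_{i\le t}E_{\tau,i}$.

*Proof.* Use induction on rounds and, within a round, on the task's queries. For a query of type $\tau$ in round $t$,

$$
V\subseteq\sum_{\tau'}\sum_{i\le t-1}E_{\tau',i}+\sum_{i\le t}E_{\tau,i}.
$$

This space is orthogonal to $E_{\tau,i}$ for $i>t$. Those terms therefore have zero subgradient at the query. ∎

### A.2 The Cost of a Finite Test Sample

*Proof of Theorem 4.2, part 1.* Take $2n$ orthogonal copies of the space of the link system, and write $y=(y^1,\dots,y^{2n})$. The task of type $\tau$ is uniform on the examples $(\tau,a)$ with $a\in[2n]$. For small $\theta>\xi>0$, set

$$
f(y,(\tau,a))=\frac1{\sqrt J}\sum_{i=1}^J\max\Big\{0,\ \langle r_{\tau,i},y^a\rangle+\frac{\kappa\,\mathbb 1[i=1]}{\sqrt{2n}}-\theta\Big\},
$$

with ties resolved in favor of zero. By (L1), this loss is $1$-Lipschitz. It vanishes at $(y_\tau,\dots,y_\tau)/\sqrt{2n}$, so the spread is at most $\sigma$ by (L4). Lemma A.2 applies with $E_{\tau,i}$ the span of the copies of $r_{\tau,i}$.

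With probability at least $0.49$, the test type $\tau$ is new and the event of Lemma A.1 holds. At least half of the indices $a$ are absent from the test sample. For such an $a$, consider the vector $\sum_ir_{\tau,i}$ placed in copy $a$. It is orthogonal to all test slopes. By Lemma A.2 and (L3), it is also orthogonal to all training slopes.

Hence $f(y,(\tau,a))\ge\omega/\sqrt{2n}-\theta\sqrt J$ for every $y$ in the space $V$ of the output. The expected excess risk is at least

$$
0.245\big(\omega/\sqrt{2n}-\theta\sqrt J-\xi\big),
$$

which exceeds $\omega/(6\sqrt n)$ for small $\theta$. ∎

### A.3 The Cost of Full-Batch Adaptation

*Proof of Theorem 4.2, part 2.*

**Construction.** Let $\nu=K^{-1/4}$ and $\Omega=[50n^2]$. The task of type $\tau$ is uniform on $\{\tau\}\times\Omega$. Fix a small $\theta\in(0,1)$ and set

$$
\delta=\frac\theta{8n\sqrt K},\qquad 0<\zeta\le\frac\theta{16},\qquad \xi=\min\Big\{\zeta^{K+1},\frac{\theta\delta}{100n}\Big\}.
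$$

We choose $\zeta$ in Step 1, and then choose $d$ by Lemma A.1.

Independently for each type, draw offsets $\beta_1,\dots,\beta_K$. These are independent, and $\beta_k$ is uniform on $[0,\zeta^k]$. For every $s\in\{\pm1\}^K$, we have $|\langle s,\beta\rangle|\le2\zeta\le\theta/8$.

For each link $(\tau,i)$, add new coordinates $o$, $c_a$ and $x_{B,l}$. Here $a\in\Omega$, $l\in[K]$, and $B$ ranges over the $n$-element subsets of $\Omega$. Let $E_{\tau,i}$ be the span of $r_{\tau,i}$ and these coordinate directions. Omitting $(\tau,i)$ from the notation, define the affine functions

$$
\begin{aligned}
C_a&=\nu\rho+o+c_a,\\
M_{B,l}&=\nu\rho+x_{B,l}-\delta\sum_{a\in B}c_a-2\theta,\\
P_B&=-\nu^2\sum_{l=1}^Kx_{B,l}-\theta .
\end{aligned}
$$

The functions $C_a$ record the sample in the gradient. The *masks* $M_{B,l}$ attach a large extra direction to the link. The *penalties* $P_B$ charge examples outside $B$ for moving in those directions. Put

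$$
A_a=\max\Big\{0,\ \max_{B,l}M_{B,l},\ \max_{B\not\ni a}P_B\Big\},\qquad
h_a=2^{-K}\!\!\sum_{s\in\{\pm1\}^K}\!\!\max\big\{A_a,\ |C_a+\langle s,\beta\rangle|-\theta\big\},
$$

and

$$
f(y,(\tau,a))=\frac1{2\sqrt J}\sum_{i=1}^Jh_a^{\tau,i}(y).
$$

For each $s$, the subgradient is that of the first maximizing affine piece, in a fixed order that does not depend on $a$.

Every piece is $2$-Lipschitz, and the spaces $E_{\tau,1},\dots,E_{\tau,J}$ are orthogonal. Thus $f$ is convex and $1$-Lipschitz. It is nonnegative, and it vanishes at $y_\tau$ extended by zeros. The spread is therefore at most $\sigma$.

If $i\ge2$ and $\|\Pi_{E_{\tau,i}}y\|\le\xi$, every nonzero piece of that link is at most $2\xi+\theta/8-\theta<0$. So Lemma A.2 applies.

From now on, assume that the test type $\tau$ is new and that the test examples are distinct. This has probability at least $0.49$. Identify the test sample with a set $S\subset\Omega$, and let $\beta$ denote the offsets of type $\tau$.

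**Step 1: test queries avoid the kinks.** This step adapts the nested scales used in the one-dimensional lower bound of Nemirovski and Yudin [1983]. Call the $k$-th test query $w$ *clear* if, at $U^\top w$,

$$
\Big|\ \big|C_a+\textstyle\sum_{l\le k}s_l\beta_l\big|-\theta-A_a\Big|>4\zeta^{k+1}\tag{2}
$$

for every link of type $\tau$, every $a\in S$ and all signs $s_1,\dots,s_k$.

We have $\sum_{l>k}\beta_l\le2\zeta^{k+1}$. Also, $A_a\ge0$, so the absolute value can win the maximum only when its argument has magnitude at least $\theta$. At a clear query, the selected piece thus depends only on $(i,a,s_1,\dots,s_k)$. Call this assignment of pieces the *table* of the query.

The terms $s_l\beta_l$ with $l>k$ cancel in the average over $s$. The affine function describing the answer is therefore determined by the table and by $\beta_1,\dots,\beta_k$.

Condition on $U$, the seed, the samples and the offsets of all other types. Since $\tau$ is new, this fixes the training phase. Fix $k$ and any tables for the first $k-1$ test queries, and feed the learner the answers that they prescribe. Its $k$-th query is then a function of $\beta_1,\dots,\beta_{k-1}$.

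Each inequality in (2) fails only when $\beta_k$ lies in one of two intervals of length $8\zeta^{k+1}$. This has probability at most $16\zeta$. The numbers of tables and inequalities are finite and do not depend on $\zeta$ or $d$. The first actual query that is not clear must be one of the queries just considered. By a union bound, for small enough $\zeta$, all test queries are clear with conditional probability at least $0.99$.

Assume also that this event and the event of Lemma A.1 hold. Together, our assumptions have probability at least $0.47$.

**Step 2: the test slopes.** For link $i$ of the test type, define

$$
g_{i,0}=\frac1n\sum_{a\in S}\nabla C_a,\qquad g_{i,l}=\nabla M_{S,l}\quad(l\in[K]).
$$

We claim that after $k$ test queries there are sets $I_i\subseteq[K]$, with $|I_i|\le k$, such that all test slopes lie in

$$
\operatorname{span}\{g_{i,l}: i\in[J],\ l\in\{0\}\cup I_i\}.
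$$

Suppose this holds after $k-1$ queries, where $k\le K$. Let $w$ be the next query, $y'=U^\top w$ and $y=\Pi_Vy'$. Then $\|y\|\le1$ and $\|y-y'\|\le\xi$.

Fix a link $i$. Training slopes vanish on its added coordinates. Writing $X=\sum_lx_{S,l}$, the coordinates of $y$ therefore satisfy

$$
x_{B,l}=0\ \text{ unless }B=S\text{ and }l\in I_i,\qquad c_a=c\,\mathbb 1[a\in S],\qquad c=\frac on-\delta X .\tag{3}
$$

We also have $|X|\le\sqrt K$. Three facts now give the claim.

*(a) No penalty is selected on the sample.* If $a\in S$ and $a\notin B$, then $B\ne S$. By (3), $P_B(y')\le-\theta+2\xi<0$. It follows that $A_a(y')$, and its first maximizing piece, are the same for all $a\in S$.

*(b) A selected mask has $B=S$.* Suppose $M_{B,l}$ with $B\ne S$ is selected for some $a\in S$ and some $s$. At $y$, no competing piece exceeds it by more than $4\xi$. Choose $l'\notin I_i$, which is possible because $|I_i|<K$. Comparison with $M_{S,l'}$ gives $\delta c\,|S\setminus B|\ge-4\xi$, and hence $c\ge-4\xi/\delta$. By (3),

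$$
o+c=(n+1)c+n\delta X\ge-\frac{8n\xi}\delta-\frac\theta8\ge-\frac\theta4 .
$$

At $y$ we then have

$$
C_a+\langle s,\beta\rangle-\theta\ge\nu\rho-\frac{11\theta}8,\qquad M_{B,l}\le\nu\rho+4n\xi-2\theta .
$$

The first quantity exceeds the second by more than $4\xi$, a contradiction.

*(c) The batch is not split.* By (3), $|C_a(y')-C_{a'}(y')|\le2\xi\le2\zeta^{k+1}$ for $a,a'\in S$. Combine this with (a), with (2), and with $\sum_{l>k}\beta_l\le2\zeta^{k+1}$. For each $s$, either all examples in $S$ select the common piece of $A_a$, or all select the absolute value with the same sign.

The contribution of link $i$ to the batch slope is thus a linear combination of $g_{i,0}$ and at most one $g_{i,l}$. This proves the claim.

**Step 3: an affine function that the learner cannot change.** Define

$$
\Lambda_i=\nu\rho-\nu^2(o+X)\quad\text{for link }i,\qquad\Lambda=\sum_{i=1}^J\Lambda_i .
$$

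By (L1), $\langle\nabla\Lambda,g_{i,l}\rangle=\nu^2-\nu^2=0$ for all $i$ and all $0\le l\le K$. By Lemma A.2 and (L3), $\nabla\Lambda$ is also orthogonal to every training slope. If $w$ is the output and $y=\Pi_VU^\top w$, it follows that

$$
\Lambda(y)=\Lambda(0)=\nu\kappa .
$$

By Step 2, this $y$ satisfies (3). Take $a\notin S$, so that $c_a=0$. Using a mask with $B\cap S=\emptyset$, the absolute value term, and the penalty $P_S$, we obtain

$$
h_a(y)+2\theta\ge\max\{\nu\rho,\ |\nu\rho+o|,\ -\nu^2X\}.
$$

Since $\nu\le1$, this gives

$$
\Lambda_i(y)=(1+\nu^2)\nu\rho-\nu^2(\nu\rho+o)-\nu^2X\le4\big(h_a(y)+2\theta\big).
$$

Summing over links yields $f(y,(\tau,a))\ge\nu\omega/8-\theta\sqrt J$.

At least a $0.98$ fraction of $\Omega$ lies outside $S$. The expected excess risk is therefore at least

$$
0.47\cdot0.98\,\big(\nu\omega/8-\theta\sqrt J-\xi\big),
$$

which exceeds $\nu\omega/20$ for small $\theta$. ∎

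### A.4 The Cost of Sequential Queries

*Proof of Lemma 4.3.* Let $N=(T+1)K+1\le3KT$ and $\theta>2\xi$. Give every example the loss

$$
f(y)=\max\Big\{0,\ \max_{i\in[N]}\big(N^{-1/2}-y_i-i\theta\big)\Big\},
$$

with the subgradient of the first maximizing piece. This loss vanishes at the unit vector $N^{-1/2}(1,\dots,1)$.

Assign depth $(t-1)K+k$ to query $k$ of round $t$. Count the test phase as round $T+1$, and give the output depth $N$. Each point depends only on answers of smaller depth.

On the event of Lemma A.1, slopes of depth $j$ lie in the span of the first $j$ coordinate directions. Indeed, by induction, a query of depth $j$ has $|y_i|\le\xi$ for all $i\ge j$, so piece $j$ exceeds every later piece. The output therefore has $|y_N|\le\xi$. Its expected excess risk is at least $0.99(N^{-1/2}-N\theta-\xi)$, which exceeds $1/(2\sqrt{KT})$ for small $\theta$.

For the second bound, take $N=K+1$ and replace $N^{-1/2}$ by $\omega_1N^{-1/2}$. Give each of $2m$ types its own orthogonal copy of this loss. The spread is at most $\sigma$, as for the first system of Lemma 4.1. If the test type is new, the same induction applies to its $K$ queries alone. The risk is at least $0.49(\omega_1N^{-1/2}-N\theta-\xi)$, which exceeds $\omega_1/(3\sqrt K)$ for small $\theta$. ∎

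## B Missing Proofs of Section 4.2

*Proof of Lemma 4.4.* We follow Lacoste-Julien et al. [2012], keeping the final distance term. Let $\phi(u)=L(u,\mathcal S)+\frac\lambda2\|u-w\|^2$.

The step sizes are at most $1/\lambda$, so induction gives $\|u_k-w\|\le G/\lambda$. The subgradients of $\phi$ used by Algorithm 2 thus have norm at most $2G$. Strong convexity and non-expansiveness of the projection give

$$
k\big(\phi(u_k)-\phi(u)\big)\le\frac\lambda4\Big(k(k-1)\|u_k-u\|^2-k(k+1)\|u_{k+1}-u\|^2\Big)+\frac{4G^2}\lambda .
$$

Sum over $k\in[K]$, divide by $K(K+1)/2$, and use $\phi(u_k)\ge F_{\mathcal S}(w)$. ∎

Let $\hat u=\hat u(w,\mathcal S)$ be the minimizer of $\phi$ on $\mathcal W$. Taking $u=\hat u$ in Lemma 4.4 gives

$$
\|w^+-\hat u\|^2\le\frac{2\Delta}\lambda=\frac{16G^2}{\lambda^2K}.\tag{4}
$$

**Lemma B.1.** Fix $w\in\mathcal W$, and let $g=\lambda(w-w^+)$ for a fresh task and sample. Write $\bar g=\mathbb Eg$ and $F^\circ=\mathbb EL(u_{\mathcal D},\mathcal D)+\lambda\sigma^2$. For all $x\in\mathcal W$,

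$$
F(w)+\langle\bar g,x-w\rangle-\Delta\ \le\ F(x)\ \le\ F(w)+\langle\bar g,x-w\rangle+\lambda\|x-w\|^2+\Delta .\tag{5}
$$

Moreover,

$$
F(w)+\langle\bar g,w^\circ-w\rangle\le F^\circ+\Delta-\frac{\mathbb E\|g\|^2}{4\lambda}.\tag{6}
$$

*Proof.* Expanding the squares in Lemma 4.4 gives, for all $u\in\mathcal W$,

$$
L(u,\mathcal S)\ge F_{\mathcal S}(w)+\langle g,u-w\rangle+\frac{\|g\|^2}{2\lambda}-\Delta .\tag{7}
$$

Add $\frac\lambda2\|u-x\|^2$ to both sides, and use $\langle g,u-x\rangle+\frac{\|g\|^2}{2\lambda}+\frac\lambda2\|u-x\|^2\ge0$. Minimizing over $u$ and taking expectations proves the left side of (5).

Using $\hat u$ as a candidate in the definition of $F_{\mathcal S}(x)$ gives

$$
F_{\mathcal S}(x)\le F_{\mathcal S}(w)+\langle g,x-w\rangle+\lambda\langle w^+-\hat u,x-w\rangle+\frac\lambda2\|x-w\|^2 .
$$

By (4), the third term is at most $\Delta+\frac\lambda2\|x-w\|^2$. This proves the right side of (5).

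For (6), take $u=u_{\mathcal D}$ in (7) and use

$$
\langle g,u_{\mathcal D}-w^\circ\rangle\ge-\frac{\|g\|^2}{4\lambda}-\lambda\|u_{\mathcal D}-w^\circ\|^2 .
$$

Then take expectations. ∎

*Proof of Lemma 4.5.* Condition on the rounds before $t$, apply Lemma B.1 at $w_t$, and write $\alpha=\alpha_t$. We have

$$
x_t-w_t=\frac{v_t-v_{t-1}}\alpha=\Big(1-\frac1\alpha\Big)(x_{t-1}-w_t)+\frac{w^\circ-w_t}\alpha+\frac{v_t-w^\circ}\alpha .
$$

Apply the right side of (5) at $x_t$, the left side at $x_{t-1}$, and (6). This gives

$$
F(x_t)-F^\circ\le\Big(1-\frac1\alpha\Big)\big(F(x_{t-1})-F^\circ\big)+2\Delta+\frac{Q}\alpha,
$$

where

$$
Q=\langle\bar g,v_t-w^\circ\rangle+\frac\lambda\alpha\|v_t-v_{t-1}\|^2-\frac{\mathbb E\|g\|^2}{4\lambda}.
$$

The projection step and Young's inequality give, respectively,

$$
\langle\hat g_t,v_t-w^\circ\rangle\le\frac{2\lambda}\alpha\Big(\|v_{t-1}-w^\circ\|^2-\|v_t-w^\circ\|^2-\|v_t-v_{t-1}\|^2\Big),
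$$

$$
\langle\bar g-\hat g_t,v_t-v_{t-1}\rangle\le\frac\alpha{4\lambda}\|\bar g-\hat g_t\|^2+\frac\lambda\alpha\|v_t-v_{t-1}\|^2 .
$$

The tasks of round $t$ are fresh. Hence $\langle\bar g-\hat g_t,v_{t-1}-w^\circ\rangle$ has conditional mean zero, and $\mathbb E\|\bar g-\hat g_t\|^2\le\mathbb E\|g\|^2/b$. Since $\alpha\le b$, the last term of $Q$ absorbs this variance.

Write $e_t=\mathbb EF(x_t)-F^\circ$ and $d_t=\mathbb E\|v_t-w^\circ\|^2$. We have shown that

$$
\alpha_t^2e_t\le(\alpha_t^2-\alpha_t)e_{t-1}+2\alpha_t^2\Delta+2\lambda(d_{t-1}-d_t).
$$

Summing over $t$, with $\alpha_1=1$ and $d_0\le D^2$, gives

$$
\sum_{t=1}^Rq_te_t\le2b\Delta\sum_{t=1}^R\alpha_t+2\lambda D^2 .
$$

The weights $q_t$ are nonnegative, because $\alpha_{t+1}^2-\alpha_{t+1}\le(\alpha_{t+1}-\frac12)^2\le\alpha_t^2$. Their sum is $\sum_t\alpha_t$. This is at least $bR/4$, since $b\le R$ implies $\alpha_t\ge bt/(2R)$. Convexity of $F$ completes the proof. ∎

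*Proof of Theorem 4.6.* Since $K\varepsilon^2\ge1$ and $b^2\le m$, we have $1\le b\le R\le T$ and $bR\le m$. Also,

$$
bR\ge\min\{bT,m/2\}\ge\tfrac12\min\{T^2,\ m,\ TK\varepsilon^2\}.\tag{8}
$$

Condition on $\bar w$, and let $\hat u=\hat u(\bar w,\mathcal S)$. We claim that the expected test risk is at most $F(\bar w)+4G^2\varepsilon^2/\lambda$.

Consider the batch oracle first. By strong convexity, replacing one example moves $\hat u$ by at most $2G/(\lambda n)$. The usual replace-one identity then gives

$$
\mathbb EL(\hat u,\mathcal D)\le\mathbb EL(\hat u,\mathcal S)+\frac{2G^2}{\lambda n}\le F(\bar w)+\frac{2G^2}{\lambda n}.
$$

By (4), returning $\mathcal A_{\rm task}(\bar w,\mathcal S)$ instead of $\hat u$ costs at most $4G^2/(\lambda\sqrt K)$. This proves the claim for the batch oracle.

For the per-example oracle, the regret bound of projected gradient descent gives

$$
\frac1{K'}\sum_{k\le K'}\ell(u_k,z_k)\le\frac1{K'}\sum_{k\le K'}\ell(\hat u,z_k)+\frac\lambda2\|\hat u-\bar w\|^2+\frac{G^2}{2\lambda K'} .
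$$

Given the task, $u_k$ is independent of $z_k$. By convexity, the expectation of the left side therefore bounds the risk of the averaged point. Since $\hat u$ is symmetric in the examples, the right side has expectation $F(\bar w)+G^2/(2\lambda K')$. The claim follows from $1/K'\le\varepsilon^2$.

Now apply Lemma 4.5, noting that $2b\Delta\le16G^2\varepsilon^2/\lambda$. With $r^2=\sigma^2+8D^2/(bR)$, the excess risk is at most

$$
\lambda r^2+\frac{20G^2\varepsilon^2}\lambda=2\sqrt{20}\,G\varepsilon r\le9G\varepsilon r .
$$

By (8), $r\le\sigma+4D\big(1/T+1/\sqrt m+1/(\varepsilon\sqrt{KT})\big)$. The risk is thus at most $36\Psi$. ∎

## C Missing Proofs of Sections 3 and 5

*Proof of Theorem 3.1.* The upper bound is Theorem 4.6. For the lower bound, rescale to $G=D=1$ and let $\omega=\max\{\omega_1,\omega_2\}$. Then

$$
\sigma+1/\sqrt m\le2.5\,\omega_1,\qquad\sigma+1/\sqrt m+1/T\le6.5\,\omega .
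$$

For the batch oracle, Lemma 4.1 and Theorem 4.2 give $\omega\varepsilon\le20\sqrt2\,\mathcal E^*$. Together with Lemma 4.3, this yields $\Psi\le(130\sqrt2+2)\mathcal E^*\le200\,\mathcal E^*$.

For the per-example oracle, part 1 of Theorem 4.2 and Lemma 4.3 give

$$
\Psi\le\frac{6.5\,\omega}{\sqrt n}+\frac{2.5\,\omega_1}{\sqrt K}+\frac2{\sqrt{KT}}\le(39+7.5+4)\,\mathcal E^*.\qquad∎
$$

*Proof of Proposition 5.2.* Rescale so that $G=1$ and $\mathcal W=[-1,1]$. Put $\Gamma=1+\gamma\lambda T$ and $a_0=1/(8\sqrt n)$.

For the exact solver, let $h=1/\lambda$. For gradient descent, let

$$
h_1=0,\qquad h_{k+1}=(1-\eta\lambda)h_k+\eta,\qquad h=\frac1K\sum_{k=1}^Kh_k .
$$

This sequence is nondecreasing, concave and bounded by $1/\lambda$. In particular, $h\ge h_K/2$.

*Case 1: $ha_0\le1/(2\sqrt\Gamma)$.* Use the deterministic loss $a(1-w)$ with $a=a_0/\sqrt\Gamma$. Each inner solve increases its input by at most $ha$. Thus $w_{T+1}\le\gamma\lambda Tha$, and the final output is at most $\Gamma ha\le1/2$. The excess risk is at least $a_0/(2\sqrt\Gamma)$.

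*Case 2: $ha_0>1/(2\sqrt\Gamma)$.* Use $\ell(w,z)=1-zw+a_0|w|$, with $z$ uniform on $\{\pm1/2\}$. The excess risk of a point $w$ is $a_0|w|$. Condition on $w_{T+1}$ and assume $w_{T+1}\ge0$; the other sign is symmetric.

The test mean $\bar z$ is symmetric, with $\mathbb E\bar z^2=1/(4n)$ and $\mathbb E\bar z^4\le3(\mathbb E\bar z^2)^2$. By the Paley–Zygmund inequality, $\bar z\ge2a_0$ with probability at least $3/32$. On this event, every subgradient of the empirical loss is at most $-a_0$.

The exact solver then returns at least $\min\{1,ha_0\}$. For gradient descent, induction shows that the $k$-th iterate is at least $\min\{1,h_ka_0\}$. Since $h\ge h_K/2$, the average is at least $\min\{1/2,ha_0\}$. With either solver, the expected excess risk is at least

$$
\frac3{32}\cdot\frac{a_0}{2\sqrt\Gamma}\ge\frac1{200\sqrt{n\Gamma}}.\qquad∎
$$

Finally, we verify the remark in Section 5.2. Take the loss $a(1-w)$ with $0<a\le\min\{1,\lambda/2\}$, and let $\gamma=1/(\lambda T)$. The empirical meta-objective has the unique minimizer $1$. The estimate in Case 1 gives $w_{T+1}\le ha\le a/\lambda\le1/2$ for every $T$. The squared distance between them is therefore at least $1/4$.
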